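# Concentration inequalities for Gibbs sampling up to and beyond Dobrushin's threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian concentration for the empirical means of $d_{l_2}$-Lipschitz observables along the systematic scan Gibbs sampling. When the one-site conditional laws satisfy Talagrand's $T_2$-inequality, we extend a theorem of N.-Y. Wang to all Dobrushin matrices of spectral radius less than one, with the optimal constant. We then replace the smallness condition. If the one-site laws are sub-Gaussian and the interaction is bounded in an $l_2$ sense, a log-Sobolev inequality for the Gibbs measure gives dimension-free concentration from every starting point, with an optimal constant and a bias of order $1/n$. Conversely, for bounded interactions and Riemannian spins whose one-site laws satisfy a log-Sobolev inequality, dimension-free concentration forces a dimension-free log-Sobolev inequality for the Gibbs measure.

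## 1 Introduction

Consider a Gibbs probability measure on a product space $E^N$, together with its one-site conditional laws,

$$\mu(dx)\propto e^{-V(x)}\pi(dx^1)\cdots\pi(dx^N),\qquad \mu_i(dx^i|x)\propto e^{-V(x)}\pi(dx^i),\tag{1.1}$$

the reference measure $\pi$ being $\sigma$-finite. One sweep of the Gibbs sampling redraws the sites $1,\dots,N$ in turn from these laws. Let $Z_k$ be the configuration after $k$ sweeps, and estimate $\mu(f)$ by $\bar f_n=\frac1n\sum_{k=1}^nf(Z_k)$. For $f$ that is $\alpha$-Lipschitz in the $d_{l_2}$-metric, we look for inequalities

$$\mathbb P_x\Big(\bar f_n-\mu(f)\ge\frac{\alpha M_x}n+t\Big)\le\exp\Big\{-\frac{nt^2}{2\alpha^2\sigma^2}\Big\},\qquad t>0,\ n\ge1,\tag{1.2}$$

in which $\sigma^2$ does not grow with $N$. The bias constant $M_x$ may depend on $N$.

Following work of Wang and Wu [24] on the $d_{l_1}$-metric, N.-Y. Wang [23, Theorem 3.1] proved (1.2) under two assumptions. The laws $\mu_i(\cdot|x)$ satisfy $T_2(c)$, and the largest row sum $r_\infty$ and column sum $r_1$ of the $W_2$-Dobrushin matrix $C$ satisfy $r_\infty r_1<\frac12$. The constant obtained there is

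$$\sigma^2=\frac{c}{(1-\|C\|_2)^2(1-s)^2},\qquad s=\sqrt{\frac{r_\infty r_1}{1-r_\infty r_1}}.\tag{1.3}$$

Convergence to equilibrium is understood under much weaker conditions. Matrix norm and spectral radius conditions appear in [11, 15, 26]. Ascolani, Lavenant and Zanella [1] treat the random scan for log-concave targets, and Goyal, Deligiannidis and Kantas [12] bound mixing times under isoperimetry. Blanca and Rafid [7] treat the systematic scan for finite spins of bounded degree under approximate tensorization. Such convergence estimates do not by themselves give Gaussian tails for unbounded observables. Those tails are characterized by transport-information inequalities for reversible processes [14, 17] and reversible chains [25], but a sweep is in general not reversible.

We prove three results.

1. Under the same $T_2(c)$ assumption, all conclusions of [23, Theorem 3.1] hold as soon as $C$ has spectral radius less than one, with $\sigma^2=c\|(I-C)^{-1}\|_2^2$.
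2. Suppose that the one-site laws satisfy $T_1(c)$, that the interaction has a finite size $\kappa$ in the sense of (H4) below, and that $\mu$ has log-Sobolev constant $c_\mu$. Then, with no smallness condition, (1.2) holds with
$$\sigma^2=c_\mu\big(\sqrt\gamma+\sqrt{1+\gamma}\big)^2,\qquad\gamma=c\,c_\mu\kappa^2.$$
3. Suppose that $E$ is a Riemannian manifold, that the one-site laws have log-Sobolev constant $c$, and that $\kappa<\infty$. Then (1.2) implies a log-Sobolev inequality for $\mu$ with constant $115\,c(1+\sqrt c\,\kappa\sigma)^2$.

The constants in the first two results are optimal. The last two characterize dimension-free concentration in the class of models of the third. For the lattice $\varphi^4$ model, for example, it holds exactly when the susceptibility is bounded. I have not found these statements in the literature. The borrowed ideas are credited where they are used.

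Section 2 fixes the notation. Section 3 states and discusses the theorems, and Section 4 contains their proofs.

## 2 Some preliminaries

### 2.1 Transport and log-Sobolev inequalities

Let $E$ be a Polish space and $d$ a lower semi-continuous metric on it. All functions are Borel. Every finite power of $E$, including the path space $(E^N)^n$, carries the metric

$$d_{l_2}(x,y)=\Big(\sum_id^2(x^i,y^i)\Big)^{1/2}.$$

We write $W_p$ for the $L^p$-Wasserstein distance and $H$ for relative entropy. A probability measure $m$ satisfies $T_p(c)$ if $W_p(\nu,m)\le\sqrt{2cH(\nu|m)}$ for all $\nu$.

We shall use the chain rule for $H$ and the variational formulas, with $\phi$ bounded,

$$H(\nu|m)=\sup_\phi\{\nu(\phi)-\log m(e^\phi)\},\qquad\log m(e^\phi)=\sup_\nu\{\nu(\phi)-H(\nu|m)\}.\tag{2.1}$$

They imply, whenever $H(\nu|m)<\infty$,

$$m(e^{\lambda F})\le e^{\lambda^2v/2}\ \ \forall\lambda\in\mathbb R\quad\Longrightarrow\quad|\nu(F)|\le\sqrt{2vH(\nu|m)}.\tag{2.2}$$

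By Bobkov and Götze [8], $m\in T_1(c)$ if and only if $m(e^{F-m(F)})\le e^{c\|F\|_{\rm Lip}^2/2}$ for all Lipschitz $F$.

Tail bounds will come from Marton's argument [18]:

$$\nu(F)\le b+\sqrt{2vH(\nu|m)}\ \text{ whenever }H(\nu|m)<\infty\quad\Longrightarrow\quad m(F\ge b+t)\le e^{-t^2/(2v)}\quad(t>0).\tag{2.3}$$

To see this, take $\nu=m(\cdot\,|F\ge b+t)$.

Suppose now that $d$ generates the topology. Let $|\nabla g|(x)$ be the upper limit of $|g(y)-g(x)|/d(x,y)$ as $y\to x$, and $0$ at isolated points. On $E^N$ we use $d_{l_2}$ in place of $d$. We write $m\in LS(c)$ if, for all bounded Lipschitz $g$,

$$\operatorname{Ent}_m(g^2):=m(g^2\log g^2)-m(g^2)\log m(g^2)\le2c\,m(|\nabla g|^2).$$

Herbst's argument shows that $LS(c)$ implies $T_1(c)$; see [2].

### 2.2 Gibbs sampling

Write $x^{<i}=(x^j)_{j<i}$ and $x^{>i}=(x^j)_{j>i}$. The chain $(Z_k)$ has transition kernel

$$P(x,dz)=\prod_{i=1}^N\mu_i(dz^i\,|\,z^{<i},x^{>i}),\tag{2.4}$$

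and $\mu P=\mu$. We denote by $\mathbb P_x$ its law when $Z_0=x$, and by $\mathbb P_x^n$ the law of $(Z_1,\dots,Z_n)$. The starting point enters our estimates through

$$\zeta_x^i=\Big(\int d^2(x^i,y^i)\,\mu(dy)\Big)^{1/2},\qquad L_x=|\zeta_x|=W_2(\delta_x,\mu).$$

Here $|\cdot|$ is the Euclidean norm on $\mathbb R^N$, and $\|\cdot\|_2$ will be the associated operator norm. Inequalities between vectors are coordinatewise. For a matrix $K$, we write $K_-$ and $K_+$ for its strictly lower and strictly upper triangular parts.

## 3 Main results

The first theorem is in the setting of [23]. The $\mu_i(\cdot|x)$ are given versions of the conditional laws of $\mu$, these laws and $\mu$ have finite second moments, and the coefficients

$$c_{ij}=\sup_{x=y\text{ off }j}\frac{W_2(\mu_i(\cdot|x),\mu_i(\cdot|y))}{d(x^j,y^j)}$$

are finite. Let $C=(c_{ij})=C_-+C_+$, let $\rho(C)$ be its spectral radius, and put $B=(I-C_-)^{-1}C_+$.

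**Theorem 3.1.** *Assume*

**(H1)** $\rho(C)<1$;

**(H2)** $\mu_i(\cdot|x)\in T_2(c)$ *for all $i$ and $x$.*

*Put $\delta=\|(I-C)^{-1}\|_2$. Then for all $x\in E^N$, $n\ge1$, $t>0$ and $f$ with $\|f\|_{\rm Lip}\le\alpha$:*

*(a) $\mathbb P_x^n\in T_2(c\delta^2)$, and in particular $P(x,\cdot)\in T_2(c\delta^2)$;*

*(b)*
$$\mathbb P_x\big(\bar f_n-\mathbb E_x\bar f_n\ge t\big)\le\exp\Big\{-\frac{nt^2}{2c\delta^2\alpha^2}\Big\};$$

*(c) inequality (1.2) holds with $\sigma^2=c\delta^2$ and $M_x=\sum_{k\ge1}|B^k\zeta_x|\le2\delta^2L_x$.*

For the next two theorems, $d$ generates the topology of $E$. The measures $\mu$ and $\mu_i(\cdot|x)$ are given by (1.1) for every $x$, with $V$ real-valued and all normalizing constants finite. For $x,y,z\in E^N$ define

$$\phi_i^{x,y,z}(s)=V(z^{<i},s,x^{>i})-V(z^{<i},s,y^{>i}),\qquad s\in E.$$

We consider the following conditions, with constants $c,\kappa\in(0,\infty)$.

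**(H3)** $\mu_i(\cdot|x)\in T_1(c)$ for all $i$ and $x$.

**(H4)** $\sum_{i=1}^N\|\phi_i^{x,y,z}\|_{\rm Lip}^2\le\kappa^2d_{l_2}^2(x,y)$ for all $x,y,z$.

Condition (H3) is weaker than (H2). Condition (H4) bounds the interaction and places no restriction on one-site potentials. On $\mathbb R^N$, if $|\partial_i\partial_jV|\le K_{ij}$ for $i\ne j$, it holds with $\kappa=\|K_+\|_2$. If $V(x)=\sum_iU_i(x^i)+\sum_{i<j}J_{ij}x^ix^j$, it holds with $\kappa=\|J_+\|_2$, so cancellations between signs are kept.

**Theorem 3.2.** *Assume (H3), (H4) and $\mu\in LS(c_\mu)$. Put*

$$\gamma=c\,c_\mu\kappa^2,\qquad\theta=\sqrt{\frac\gamma{1+\gamma}},\qquad\Gamma=\frac{1+\theta}{1-\theta}=\big(\sqrt\gamma+\sqrt{1+\gamma}\big)^2,$$

*and $\varepsilon_m(x)=\frac12c\kappa^2L_x^2\,\theta^{m-1}$. Then for all $x\in E^N$, $m,n\ge1$ and $t>0$:*

*(a) every probability measure $\mathbb Q$ on $(E^N)^{m+n}$, with time marginals $\nu_k$, satisfies*
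$$\sum_{k=m+1}^{m+n}H(\nu_k|\mu)\le\Gamma\big(H(\mathbb Q|\mathbb P_x^{m+n})+\varepsilon_m(x)\big);$$

*(b) for every $f\in L^1(\mu)$, with $\Lambda_f^*(t)=\sup_{\lambda\ge0}\{\lambda t-\log\mu(e^{\lambda(f-\mu(f))})\}$,*
$$\mathbb P_x\Big(\frac1n\sum_{k=m+1}^{m+n}f(Z_k)-\mu(f)\ge t\Big)\le\exp\Big\{\varepsilon_m(x)-\frac n\Gamma\Lambda_f^*(t)\Big\};$$

*(c) for every $f$ with $\|f\|_{\rm Lip}\le\alpha$, inequality (1.2) holds with*
$$\sigma^2=c_\mu\Gamma,\qquad M_x=\frac{\sqrt\gamma}{1-\sqrt\theta}\,L_x.$$

By (b), after a burn-in logarithmic in $L_x$, the average over $n$ sweeps obeys the Chernoff bound of $n/\Gamma$ independent samples, up to a factor $2$.

**Theorem 3.3.** *Let $E$ be a complete connected Riemannian manifold, with its distance $d$ and volume $\pi$. Assume (H4), and $\mu_i(\cdot|x)\in LS(c)$ for all $i$ and $x$. Suppose that for one starting point $x$ and some $\sigma>0$,*

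$$\limsup_{n\to\infty}\frac1n\log\mathbb P_x\big(\bar f_n-\mu(f)\ge t\big)\le-\frac{t^2}{2\sigma^2}\tag{3.1}$$

*for all $t>0$ and all bounded $1$-Lipschitz $f$. Then*

$$\mu\in LS\big(115\,c\,(1+\sqrt c\,\kappa\sigma)^2\big).$$

Inequality (1.2), with any finite $M_x$, implies (3.1). So for a family of models as in Theorem 3.3 with $c$ and $\kappa$ bounded, *(1.2) holds with a common $\sigma^2$ if and only if the Gibbs measures satisfy a log-Sobolev inequality with a common constant.*

**Remark 3.4** (comparison with [23]). Suppose $r_\infty r_1<\frac12$. Then $\rho(C)\le\|C\|_2\le\sqrt{r_\infty r_1}<1$ and $\delta\le(1-\|C\|_2)^{-1}$. Thus Theorem 3.1 removes the factor $(1-s)^{-2}$ from (1.3).

The bias is no larger either. For $\zeta\ge0$, the vector $\xi=B\zeta$ satisfies $\xi=C_-\xi+C_+\zeta\le C(\xi\vee\zeta)$. Hence $|\xi|^2\le r_\infty r_1(|\xi|^2+|\zeta|^2)$, that is, $|B\zeta|\le s|\zeta|$. This gives $M_x\le\frac s{1-s}L_x$, which is the value in [23].

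Theorem 3.1 therefore contains [23, Theorem 3.1]. Theorem 3.2 has different hypotheses, since (H4) is not assumed in [23].

**Remark 3.5** (sharpness). On $\mathbb R^N$ take

$$V(x)=\frac12|x|^2-\frac\beta2\sum_{i<N}x^ix^{i+1},\qquad0<\beta\le1.$$

Here $c=1$, and $C$ is $\beta/2$ times the adjacency matrix of a path. Its top eigenvalue $\rho_N<\beta$ tends to $\beta$, and $\delta=(1-\rho_N)^{-1}$.

The chain satisfies $Z_k=C_-Z_k+C_+Z_{k-1}+G_k$, with independent standard Gaussian vectors $G_k$. Summing over $k$,

$$(I-C)\sum_{k=1}^nZ_k=\sum_{k=1}^nG_k+C_+(x-Z_n).$$

The last term is bounded in $L^2$ uniformly in $n$, by (4.2) and Lemma 4.1 below. Let $f(x)=\langle e,x\rangle$, where $e$ is a unit eigenvector for $\rho_N$. Then $\bar f_n$ is Gaussian, with mean $O(1/n)$ and variance $(1+o(1))\delta^2/n$. So (1.2) forces $\sigma^2\ge(1-\rho_N)^{-2}$. This has three consequences.

- The constant $c\delta^2$ of Theorem 3.1 is attained for every $N$ and $\beta$.
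- At $\beta=1$, where $r_\infty r_1=1$ for $N\ge3$, no dimension-free inequality holds.
- For $\beta<1$, Theorem 3.2 applies with $\kappa=\beta/2$ and $c_\mu=(1-\beta)^{-1}$. Then $\gamma=\beta^2/(4(1-\beta))$ and $\Gamma=(1-\beta)^{-1}$, so $c_\mu\Gamma=\lim_N(1-\rho_N)^{-2}$. As $\beta$ varies, $\gamma$ takes every positive value. Hence $\Gamma$ cannot be lowered at any value of $\gamma$.

**Remark 3.6** (the whole high temperature phase). On a discrete torus of dimension $m$, consider the $\varphi^4$ potential

$$V(x)=\frac12\sum_{i\sim j}(x^i-x^j)^2+\sum_i\Big(\frac g4(x^i)^4+b(x^i)^2\Big),\qquad g>0,\ b\in\mathbb R,$$

the first sum being over edges. Condition (H4) holds with $\kappa=2m$ for every ordering of the sites. Up to a linear term, each one-site potential is a fixed bounded perturbation of a uniformly convex function. The Bakry–Émery and Holley–Stroock criteria [2] thus give $\mu_i(\cdot|x)\in LS(c)$ with $c=c(g,b,m)$.

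Bauerschmidt and Dagallier [6, Example 3.1] prove that $c_\mu$ is bounded uniformly in the volume if and only if the susceptibility $\sum_j\mu(x^ix^j)$ is. By Theorems 3.2 and 3.3, this is also the exact condition for (1.2) to hold with $\sigma^2$ independent of the volume.

**Remark 3.7** (Theorem 3.1(a) has no analogue in Theorem 3.2). On $\mathbb R^N$, $N\ge2$, take

$$V(x)=\frac12|x|^2+\frac12\sum_{i<N}(4x^i-x^{i+1})_+^2.$$

By uniform convexity, Theorem 3.2 applies with $c=c_\mu=1$ and $\kappa=4$. Suppose that $P(x,\cdot)\in T_1(v)$ for all $x$.

Let $x=(R,\dots,R)$ and $R\to\infty$. Then $P(x,\cdot)$ converges in total variation to the law of a Markov chain $(Y^i)$, and this law also satisfies $T_1(v)$. Here $Y^1$ is standard Gaussian, and given $Y^{i-1}=y$ the density of $Y^i$ is proportional to $e^{-s^2/2-(4y-s)_+^2/2}$.

Integration by parts gives $\mathbb EY^i=\mathbb E(4Y^{i-1}-Y^i)_+$. Hence $\mathbb EY^2>0$ and $\mathbb EY^i\ge2\,\mathbb EY^{i-1}$. On the other hand, for $y\le0$,

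$$\mathbb P(Y^i\le0\,|\,Y^{i-1}=y)\ge\frac{\int_{-\infty}^0e^{-s^2}ds}{\int_{\mathbb R}e^{-s^2/2}ds}>\frac13.$$

Therefore $3^{-N}\le\mathbb P(Y^N\le0)\le\exp\{-4^{N-2}(\mathbb EY^2)^2/(2v)\}$, and $v$ is at least of order $4^N/N$. In particular, Theorem 3.2 cannot be proved by tensorizing a transport inequality for $P(x,\cdot)$, which is the method of [23, 24].

## 4 Proofs of the main results

### 4.1 The construction of the coupling

We use Marton's coupling [19], as do [10, 23, 24]. The change is that we run it over all $nN$ updates at once, and sum over time before summing over sites. No contraction of a single sweep is then needed.

Let $(Y_k)_{0\le k\le n}$ be an $E^N$-valued process. Order the pairs $(k,i)$ lexicographically, and let $q_{k,i}$ be the conditional law of $Y_k^i$ given the earlier coordinates of $Y$. Put $X_0=x$. Given all earlier coordinates of both processes, draw $(X_k^i,Y_k^i)$ from a $W_2$-optimal coupling of $\mu_i(\cdot|X_k^{<i},X_{k-1}^{>i})$ and $q_{k,i}$. Then $X$ is the Gibbs sampling started at $x$, and $Y$ has its prescribed law.

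Set

$$\xi_k^i=\big(\mathbb E\,d^2(X_k^i,Y_k^i)\big)^{1/2},\qquad\eta_k^i=\Big(2c\,\mathbb E\,H\big(q_{k,i}\,\big|\,\mu_i(\cdot|Y_k^{<i},Y_{k-1}^{>i})\big)\Big)^{1/2}.$$

Changing one coordinate at a time gives $W_2(\mu_i(\cdot|y),\mu_i(\cdot|z))\le\sum_jc_{ij}d(y^j,z^j)$. By the triangle inequality for $W_2$, (H2) and Minkowski's inequality,

$$\xi_k\le\eta_k+C_-\xi_k+C_+\xi_{k-1},\qquad1\le k\le n.\tag{4.1}$$

If $\xi_0$ and the $\eta_k$ are finite, then so is every $\xi_k^i$, by induction on $(k,i)$.

When $Y$ is the stationary Gibbs sampling, $\eta_k=0$ and $\xi_0=\zeta_x$. Since $(I-C_-)^{-1}$ has nonnegative entries, (4.1) gives $\xi_k\le B\xi_{k-1}$. Thus

$$W_2(P^k(x,\cdot),\mu)\le|B^k\zeta_x|.\tag{4.2}$$

### 4.2 Proof of Theorem 3.1

Under (H1), the matrix $D=(I-C)^{-1}=\sum_{l\ge0}C^l$ has nonnegative entries.

**Lemma 4.1.** *Assume (H1), and let nonnegative vectors $\xi_k,\eta_k$ satisfy (4.1). Put $\hat\xi^i=(\sum_{k=1}^n(\xi_k^i)^2)^{1/2}$, and define $\hat\eta$ likewise. Then*

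$$\hat\xi\le D(\hat\eta+C_+\xi_0).\tag{4.3}$$

*Moreover, $\sum_{k\ge0}|B^k\zeta|\le2\delta^2|\zeta|$ for every $\zeta\ge0$.*

*Proof.* Minkowski's inequality in the index $k$ gives $\hat\xi\le\hat\eta+C_-\hat\xi+C_+(\hat\xi+\xi_0)$. That is, $(I-C)\hat\xi\le\hat\eta+C_+\xi_0$. Multiplying by $D$ proves (4.3).

Apply (4.3) to $\xi_k=B^k\zeta$ and $\eta_k=0$. We get $\zeta+\hat\xi\le\zeta+DC\zeta=D\zeta$ for every $n$, and so

$$\sum_{k\ge0}|B^k\zeta|^2\le\delta^2|\zeta|^2.$$

Let $\tau_m=\sum_{k\ge m}|B^k\zeta|^2$. The same bound applied to $B^m\zeta$ gives $\sqrt{\tau_m}\le\delta|B^m\zeta|$. If $B^m\zeta\ne0$, it follows that

$$|B^m\zeta|=\frac{\tau_m-\tau_{m+1}}{|B^m\zeta|}\le\delta\,\frac{\tau_m-\tau_{m+1}}{\sqrt{\tau_m}}\le2\delta\big(\sqrt{\tau_m}-\sqrt{\tau_{m+1}}\big).$$

The sum over $m$ is at most $2\delta\sqrt{\tau_0}\le2\delta^2|\zeta|$. ∎

*Proof of Theorem 3.1.* Let $H(\mathbb Q|\mathbb P_x^n)<\infty$. Use the coupling with $Y_0=x$ and $(Y_1,\dots,Y_n)$ of law $\mathbb Q$. Then $\xi_0=0$, and the chain rule gives $|\hat\eta|^2=2cH(\mathbb Q|\mathbb P_x^n)$. By (4.3),

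$$W_2(\mathbb Q,\mathbb P_x^n)\le|\hat\xi|\le\delta\sqrt{2cH(\mathbb Q|\mathbb P_x^n)}.$$

This is (a).

The function $\bar f_n$ is $\alpha/\sqrt n$-Lipschitz on the path space, and integrable by (4.2). So (b) follows from (a) and (2.3).

Finally, (4.2) gives $|\mathbb E_x\bar f_n-\mu(f)|\le\frac\alpha n\sum_{k\ge1}|B^k\zeta_x|$. Together with (b) and Lemma 4.1, this proves (c). ∎

**Remark 4.2.** Replace $W_2$ by $W_1$ in the definition of $C$, and (H2) by (H3). With $W_1$-optimal couplings, (4.1) holds for $\xi_k^i=\mathbb E\,d(X_k^i,Y_k^i)$. If $\rho(C)<1$ and $\xi_0=0$, summation gives $\sum_k\xi_k\le D\sum_k\eta_k$.

Let $w^i$ be the Lipschitz constant of $f$ in its $i$-th variable. Since $|\sum_k\eta_k|^2\le2cnH(\mathbb Q|\mathbb P^n_x)$, (2.3) yields

$$\mathbb P_x(\bar f_n-\mathbb E_x\bar f_n\ge t)\le\exp\Big\{-\frac{nt^2}{2c|D^Tw|^2}\Big\}.$$

If all $w^i\le\alpha$ and the column sums of $C$ are at most $r_1<1$, then $|D^Tw|^2\le N\alpha^2/(1-r_1)^2$. This answers the question raised after [24, Theorem 2.7], where $r_1<\frac12$ is required. The argument is close in spirit to the Wasserstein matrix method of [16].

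### 4.3 Proof of Theorem 3.2

From now on $A=\sqrt c\,\kappa$. The following regularity property of a sweep drives both remaining proofs. It is an entropic form of F.-Y. Wang's dimension-free Harnack inequality [22].

**Lemma 4.3.** *Assume (H3) and (H4). For every probability measure $Q$ on $E^N$ and all $x,y$,*

$$\sqrt{2H(Q|P(y,\cdot))}\le\sqrt{2H(Q|P(x,\cdot))}+A\,d_{l_2}(x,y).$$

*Proof.* Put $v=A^2d_{l_2}^2(x,y)$ and $h=H(Q|P(x,\cdot))$. We may assume $h<\infty$. For $z\in E^N$ write

$$m_i=\mu_i(\cdot|z^{<i},x^{>i}),\qquad\psi_i=\phi_i^{x,y,z}-m_i(\phi_i^{x,y,z}),\qquad\ell_i=\|\psi_i\|_{\rm Lip}.$$

These depend on $z$ only through $z^{<i}$, and $c\sum_i\ell_i^2\le v$ by (H4). By (H3),

$$1\le m_i(e^{\lambda\psi_i})\le e^{c\lambda^2\ell_i^2/2},\qquad\lambda\in\mathbb R.\tag{4.4}$$

Let $G(z)=\sum_i\psi_i(z^i)$. Integrating $z^N,\dots,z^1$ successively in (2.4) and using (4.4), we find

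$$\int\exp\Big\{\lambda G-\frac{c\lambda^2}2\sum_i\ell_i^2\Big\}\,P(x,dz)\le1.$$

Hence $\int e^{\lambda G}P(x,dz)\le e^{\lambda^2v/2}$, and (2.2) gives $|Q(G)|\le\sqrt{2vh}$.

By (1.1), $\mu_i(\cdot|z^{<i},y^{>i})=e^{\psi_i}m_i/m_i(e^{\psi_i})$. Therefore

$$\log\frac{dP(y,\cdot)}{dP(x,\cdot)}=G-\sum_i\log m_i(e^{\psi_i}).$$

The last sum lies in $[0,v/2]$ by (4.4). Consequently

$$H(Q|P(y,\cdot))\le h+\sqrt{2vh}+\frac v2=\frac12\big(\sqrt{2h}+\sqrt v\big)^2.\qquad∎$$

The next lemma is a reverse log-Sobolev inequality. The equivalence of such inequalities with Harnack inequalities is studied for general kernels by Baudoin and Eldredge [5]. We include the short argument needed here.

**Lemma 4.4.** *Assume (H3) and (H4). For bounded $\psi$ put*

$$u=\log Pe^\psi,\qquad Q_x=e^{\psi-u(x)}P(x,\cdot),\qquad a(x)=H(Q_x|P(x,\cdot))=Q_x(\psi)-u(x).$$

*Then $u$ is bounded and Lipschitz, and $|\nabla u|^2\le2A^2a$.*

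*Proof.* Both $u$ and $a$ are bounded. By (2.1), $u(y)\ge Q_x(\psi)-H(Q_x|P(y,\cdot))$. Lemma 4.3 then gives

$$u(x)-u(y)\le A\,d_{l_2}(x,y)\sqrt{2a(x)}+\tfrac12A^2d_{l_2}^2(x,y).\tag{4.5}$$

Since $u$ is bounded, it is Lipschitz.

Lemma 4.3 with $Q=P(x,\cdot)$ and Pinsker's inequality show that $x\mapsto P(x,\cdot)$ is continuous in total variation. So $a=P(\psi e^\psi)/Pe^\psi-u$ is continuous. Apply (4.5) to the pairs $(x,y)$ and $(y,x)$, and let $y\to x$. ∎

We now show that a sweep is hypercontractive, with Nelson's exponents for a Gaussian pair of correlation $\theta$. The proof adapts Gross's differentiation [13]. The kernel stays fixed and only the exponents move, and Lemma 4.4 takes the place of the time derivative.

**Lemma 4.5.** *Under the assumptions of Theorem 3.2, let $q\ge1$ and $p=1+\theta^2(q-1)$. For every bounded $\phi$,*

$$\frac pq\log\mu\big((Pe^{\phi/p})^q\big)\le\log\mu(e^\phi).\tag{4.6}$$

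*Proof.* Regard $p=(1+\gamma q)/(1+\gamma)$ as a function of $q$, and call $F(q)$ the left side of (4.6). Since $\mu P=\mu$, we have $F(1)=\log\mu(e^\phi)$. It suffices to show that $F'\le0$.

Let $u$ and $a$ be as in Lemma 4.4 for $\psi=\phi/p$. Put $S=\mu(e^{qu})$ and $\nu=e^{qu}\mu/S$. Then $F=\frac pq\log S$ and $H(\nu|\mu)=q\nu(u)-\log S$. As $\phi$ is bounded, we may differentiate under the integrals:

$$\partial_qu=-\frac{p'}p(u+a),\qquad(\log S)'=\nu(u)-\frac{qp'}p\,\nu(u+a).$$

It follows that

$$F'(q)=\frac{p-qp'}{q^2}H(\nu|\mu)-p'\nu(a)=\frac{H(\nu|\mu)-\gamma q^2\nu(a)}{(1+\gamma)q^2}.$$

The log-Sobolev inequality for $e^{qu/2}$ and Lemma 4.4 give

$$H(\nu|\mu)\le\frac{c_\mu q^2}2\,\nu(|\nabla u|^2)\le c_\mu A^2q^2\nu(a)=\gamma q^2\nu(a).$$

Hence $F'\le0$. ∎

We pass to entropies by the duality of [9]; compare Salez [21], who derives entropy decay from hypercontractivity. For concentration we need an estimate along an arbitrary law on paths.

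**Lemma 4.6.** *Under the assumptions of Theorem 3.2, let $H(\mathbb Q|\mathbb P_x^n)<\infty$, and let $\nu_k$ be the time marginals of $\mathbb Q$. With $Z_0=x$, put*

$$a_k=\mathbb E_{\mathbb Q}\,H\big(\mathbb Q(Z_k\in\cdot\,|Z_1,\dots,Z_{k-1})\,\big|\,P(Z_{k-1},\cdot)\big).$$

*Then, for $1\le k\le n$,*

$$2H(\nu_k|\mu)\le\theta^{k-1}\big(\sqrt{2a_1}+AL_x\big)^2+2(1+\theta)\sum_{j=2}^k\theta^{k-j}a_j.\tag{4.7}$$

*Proof.* Note that $L_x<\infty$, because $\mu\in T_1(c_\mu)$. Since $\mu=\mu P$, convexity of $H$ gives $H(\nu_1|\mu)\le\int H(\nu_1|P(y,\cdot))\,\mu(dy)$. By Lemma 4.3 and Minkowski's inequality,

$$\sqrt{2H(\nu_1|\mu)}\le\sqrt{2a_1}+AL_x.$$

This is (4.7) for $k=1$.

Now let $k\ge2$. In Lemma 4.5 choose $q=1+1/\theta$, so that $p=1+\theta$ and $p/q=\theta$. Let $\phi$ be bounded and $u=\log Pe^{\phi/p}$. Apply (2.1), first to the conditional law of $Z_k$ and then to $\nu_{k-1}$:

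$$\frac1p\nu_k(\phi)\le a_k+\nu_{k-1}(u)\le a_k+\frac1qH(\nu_{k-1}|\mu)+\frac1q\log\mu(e^{qu}).$$

Multiply by $p$, use (4.6), subtract $\log\mu(e^\phi)$, and take the supremum over $\phi$. We obtain

$$H(\nu_k|\mu)\le\theta H(\nu_{k-1}|\mu)+(1+\theta)a_k.$$

Induction on $k$ finishes the proof. ∎

*Proof of Theorem 3.2.* Let $\mathbb Q$ be a law on paths of finite length, with finite relative entropy $h$ with respect to the Gibbs sampling started at $x$. Put $b_k=(1+\theta)\sum_{j=1}^k\theta^{k-j}a_j$. The chain rule gives $\sum_ka_k=h$, so

$$\sum_kb_k\le\Gamma h.\tag{4.8}$$

(a) Insert $(\sqrt{2a_1}+AL_x)^2\le2(1+\theta)a_1+(1+1/\theta)A^2L_x^2$ into (4.7). This gives

$$H(\nu_k|\mu)\le b_k+\tfrac12(1+\theta)\theta^{k-2}A^2L_x^2.$$

Sum over $m<k\le m+n$ and use (4.8).

(b) For bounded $g$, part (a) and (2.1) give

$$\frac1\Gamma\sum_{k=m+1}^{m+n}\nu_k(g)-h\le\varepsilon_m(x)+\frac n\Gamma\log\mu(e^g).$$

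Taking the supremum over $\mathbb Q$, we get

$$\log\mathbb E_x\exp\Big\{\frac1\Gamma\sum_{k=m+1}^{m+n}g(Z_k)\Big\}\le\varepsilon_m(x)+\frac n\Gamma\log\mu(e^g).$$

This extends to $g$ bounded above by dominated convergence, and then to all real $g$ by monotone convergence. Take $g=\lambda(f-\mu(f))$, apply Markov's inequality, and optimize over $\lambda\ge0$.

(c) By (4.7) and the triangle inequality in $\mathbb R^2$,

$$\sqrt{2H(\nu_k|\mu)}\le\theta^{(k-1)/2}AL_x+\sqrt{2b_k}.$$

Since $\mu\in T_1(c_\mu)$, we have $\nu_k(f)-\mu(f)\le\alpha\sqrt{2c_\mu H(\nu_k|\mu)}$. Average over $1\le k\le n$, and use the Cauchy–Schwarz inequality and (4.8):

$$\mathbb Q(\bar f_n)-\mu(f)\le\frac{\alpha\sqrt\gamma\,L_x}{n(1-\sqrt\theta)}+\sqrt{\frac{2\alpha^2c_\mu\Gamma}n\,h}.$$

Now (2.3) gives (1.2). ∎

### 4.4 Proof of Theorem 3.3

The assumptions of Theorem 3.3 are in force. They imply (H3), so Lemma 4.3 is available. It plays the role that a lower curvature bound plays in the results of F.-Y. Wang [22] and Milman [20] deriving functional inequalities from concentration.

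Write $\mathcal E(g)=\mu(|\nabla g|^2)$. The first step is a change of measure, as in the large deviation approach of [14, 25].

**Lemma 4.7.** *Let $g$ be bounded and Lipschitz with $\mu(g^2)=1$. Put $\nu=g^2\mu$ and $\mathcal I=2c\,\mathcal E(g)$. For every bounded $\phi$ and every bounded Lipschitz $f$,*

$$\nu(\phi-\log Pe^\phi)\le\mathcal I,\qquad|\nu(f)-\mu(f)|\le\sigma\|f\|_{\rm Lip}\sqrt{2\mathcal I}.\tag{4.9}$$

*Proof.* Let $h=(g^2+\epsilon)/(1+\epsilon)$ and $\nu'=h\mu$. It suffices to prove (4.9) for $\nu'$ and let $\epsilon\downarrow0$.

Let $\mu_ih$ be the integral of $h$ in the $i$-th variable against $\mu_i$. Let $Q$ be the kernel (2.4) built from the conditional laws $(h/\mu_ih)\mu_i$ of $\nu'$. The function

$$R(y,z)=\log\frac{dQ(y,\cdot)}{dP(y,\cdot)}(z)=\sum_i\log\frac h{\mu_ih}(z^{\le i},y^{>i})$$

is bounded. Under $\nu'(dy)Q(y,dz)$, each configuration $(z^{\le i},y^{>i})$ has law $\nu'$. Hence the mean of $R$ is

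$$\int H\big(Q(y,\cdot)|P(y,\cdot)\big)\,\nu'(dy)=\sum_i\mu\big(\operatorname{Ent}_{\mu_i}h\big)\le2c\sum_i\mu(|\nabla_ig|^2)=\mathcal I.\tag{4.10}$$

Here we used the one-site log-Sobolev inequalities, the bound $|\nabla_i\sqrt h|\le|\nabla_ig|$, and Rademacher's theorem. Since $\nu'Q=\nu'$, (2.1) and (4.10) give the first inequality in (4.9).

For the second, assume $\|f\|_{\rm Lip}\le1$ and $0<t<\nu'(f)-\mu(f)$. Every $Q(y,\cdot)$ is equivalent to $\nu'$. So the stationary $Q$-chain is ergodic, and the ergodic theorem also holds under the law $\mathbb Q_x$ of the $Q$-chain started at $x$. Thus, for any $\mathcal I'>\mathcal I$, the events

$$F_n=\Big\{\bar f_n-\mu(f)\ge t,\ \ \sum_{k=1}^nR(Z_{k-1},Z_k)\le n\mathcal I'\Big\}$$

satisfy $\mathbb Q_x(F_n)\to1$. Moreover $\mathbb P_x(F_n)\ge e^{-n\mathcal I'}\mathbb Q_x(F_n)$. Comparison with (3.1) gives $t^2\le2\sigma^2\mathcal I'$.

Let $\mathcal I'\downarrow\mathcal I$ and $t\uparrow\nu'(f)-\mu(f)$, and apply the same argument to $-f$. ∎

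The second step tests (4.9) on an observable built from the kernel. For diffusion semigroups, the Lipschitz property of this observable is discussed in [3].

**Lemma 4.8.** *Put $\Theta=10c(1+A\sigma)^2$. If $g$ is bounded and Lipschitz and $0<\mu(g\ne0)\le\frac12$, then*

$$\mu(g^2)\log\frac1{\mu(g\ne0)}\le\Theta\,\mathcal E(g).$$

*Proof.* Normalize $\mu(g^2)=1$, and keep the notation of Lemma 4.7. Let $S=\{g\ne0\}$ and $\ell=\log(1/\mu(S))$. Define

$$f(y)=\sqrt{2\log\frac1{P(y,S)}}.$$

This is finite because $P(y,\cdot)$ is equivalent to $\mu$. It is the minimum of $\sqrt{2H(Q|P(y,\cdot))}$ over all $Q$ carried by $S$. By Lemma 4.3, $f$ is $A$-Lipschitz.

Take $\phi=-M1_{S^c}$ in (4.9) and let $M\to\infty$. Since $\nu(S)=1$, we get $\nu(f^2)\le2\mathcal I$. Then apply the second inequality in (4.9) to $f\wedge M$ and let $M\to\infty$:

$$\mu(f)\le\nu(f)+A\sigma\sqrt{2\mathcal I}\le(1+A\sigma)\sqrt{2\mathcal I}.\tag{4.11}$$

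For a lower bound, note that $\chi(s)=\sqrt{1-2\log s}$ is convex on $(0,1]$, since $\chi''=(\chi^2-1)/(s^2\chi^3)$. Also $f\ge\sqrt{1+f^2}-1=\chi(P(\cdot,S))-1$. Jensen's inequality and $\mu P=\mu$ give $\mu(f)\ge\sqrt{1+2\ell}-1$.

As $\ell\ge\log2$, we have $\sqrt{1+2\ell}\ge\frac32$. Therefore

$$\mu(f)^2\ge2\ell\,\frac{\sqrt{1+2\ell}-1}{\sqrt{1+2\ell}+1}\ge\frac{2\ell}5.$$

With (4.11), this gives $\ell\le5(1+A\sigma)^2\mathcal I=\Theta\,\mathcal E(g)$. ∎

*Proof of Theorem 3.3.* We finish with the standard dyadic slicing; see [2, 4].

Let $w\ge0$ be bounded and Lipschitz, with $\mu(w>0)\le\frac12$ and $\mu(w^2)=1$. For $k\ge1$ put $w_k=(w-2^k)_+\wedge2^k$. Then

$$\mu(w_k\ne0)\le4^{-k},\qquad\mu(w_k^2)\ge4^k\mu(w\ge2^{k+1}),\qquad\sum_k\mathcal E(w_k)\le\mathcal E(w).$$

Lemma 4.8, applied to $w$ and to each nonzero $w_k$, gives

$$\log2\le\Theta\,\mathcal E(w),\qquad\sum_{k\ge1}4^k\,k\log4\;\mu(w\ge2^{k+1})\le\Theta\,\mathcal E(w).$$

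The function $w^2\log(w^2/16)$ is nonpositive on $\{w<4\}$. On $\{2^{k+1}\le w<2^{k+2}\}$ it is at most $16\cdot4^k\,k\log4$. Hence

$$\operatorname{Ent}_\mu(w^2)+2\mu(w^2)\le16\,\Theta\,\mathcal E(w)+\log16+2\le23\,\Theta\,\mathcal E(w),\tag{4.12}$$

where we used $\log16+2\le7\log2$. By homogeneity, the inequality between the outer terms holds without the normalization $\mu(w^2)=1$.

Now let $g$ be bounded and Lipschitz, with median $b$. Rothaus's lemma [2, Lemma 5.1.4] states that, for any real $b$,

$$\operatorname{Ent}_\mu(g^2)\le\operatorname{Ent}_\mu\big((g-b)^2\big)+2\mu\big((g-b)^2\big).$$

The functional $\operatorname{Ent}_\mu$ is subadditive, being convex and homogeneous of degree one. Apply (4.12) to $(g-b)_+$ and $(g-b)_-$, whose energies add up to $\mathcal E(g)$. We obtain

$$\operatorname{Ent}_\mu(g^2)\le23\,\Theta\,\mathcal E(g)=2\cdot115\,c\,(1+\sqrt c\,\kappa\sigma)^2\,\mathcal E(g).\qquad∎$$
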